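\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{url}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf An elementary proof of the updating formula for generalized nearly
isotonic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The updating formula for GNIO}
\institute{}
\maketitle

\begin{abstract}
The dynamic programming algorithm of Yu, Chen and Li for generalized nearly
isotonic optimization (GNIO) rests on one theorem, which solves a parametric
univariate problem in terms of two breakpoints. We give a short,
self-contained proof of this theorem. The objective is minimized on each of two
half-lines, and one of the two minimizers is always their common endpoint, so
the other is optimal. Only the monotonicity of difference quotients and the
extreme value theorem are used, and one argument covers nonsmooth losses,
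infinite parameters and infinite breakpoints. We also correct the
subdifferential formula of the theorem at coinciding breakpoints.
\end{abstract}

\section{Introduction}
\label{intro}
This paper concerns the {\it generalized nearly isotonic optimization}
({\bf GNIO}) problem of Yu, Chen and Li \cite{YCL}:
\begin{equation}\label{eq:gnio}
\min_{x\in\Re^n}\; F(x):=\sum_{i=1}^{n} f_i(x_i)
+\sum_{i=1}^{n-1}\lambda_i(x_i-x_{i+1})_+
+\sum_{i=1}^{n-1}\mu_i(x_{i+1}-x_i)_+ ,
\end{equation}
where $(t)_+=\max(0,t)$ and $\lambda_i,\mu_i\in[0,+\infty]$. We set
$(+\infty)\cdot 0=0$, so that an infinite parameter imposes an order
constraint. The hypothesis on the losses is that of \cite{YCL}.
\begin{assumption}\label{assum}
The functions $f_1,\ldots,f_n:\Re\to\Re$ are convex with bounded level-sets.
Here $f$ is said to have bounded level-sets if at least one of the sets
$\{x\mid f(x)\le\alpha\}$, $\alpha\in\Re$, is nonempty and bounded.
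\end{assumption}
Isotonic regression ($\lambda_i=+\infty$, $\mu_i=0$), nearly isotonic
regression ($\lambda_i=\lambda$, $\mu_i=0$) and the fused lasso
($\lambda_i=\mu_i=\lambda$) are all instances of \eqref{eq:gnio}. In
\cite{YCL}, the problem is solved by dynamic programming, one variable at a
time. The main result there, \cite[Theorem 1]{YCL}, makes each step explicit:
the eliminated variable is the projection of the next one onto an interval
$[b^-,b^+]$, and the new value function is affine on either side of this
interval.

Let us recall the existing derivations of such formulas. Johnson \cite{Johnson}
obtained the update for the fused lasso with smooth losses by truncating
derivatives; see Tibshirani \cite{Tibshirani} for an exposition of the
quadratic case. Kolmogorov, Pock and Rol\'inek \cite[Section 4]{KPR} stated it
for finite asymmetric parameters and piecewise linear or quadratic losses, with
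a figure in place of a detailed verification. Rote \cite{Rote} treated isotonic
regression, where each step is a minimization over a half-line. Mo,
Shalev-Shwartz and Sh\'artov \cite{MSS} derived the truncation, for quadratic
and Bregman losses, from Fenchel duality.

To our knowledge, the only proof of the general statement is the one in
\cite{YCL}. There the breakpoints are introduced through the conjugate function
and an intermediate value theorem for subgradients, which is deduced from
maximal monotonicity. Optimality is verified in three cases with the
subdifferential sum rule, and convexity of the value function comes from a
criterion on its right derivative. The argument is written out for finite
breakpoints only. This suggests the following question:

{\it Can the updating formula be proved in full generality just by comparing
function values?}

We show that it can. A lemma of a few lines gives the minimizer on each side of
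the kink of the regularizer. Since $b^-\le b^+$, one of these two minimizers is
the kink itself, and therefore the other is a global minimizer. None of the
tools listed in the preceding paragraph is needed, and one-sided derivatives
enter only when the subdifferential is read off from the finished formula.

The ingredients are classical. Treating upward and downward moves separately is
a standard device in inventory theory. Two-threshold rules are known there for
the cash balance problem \cite{EppenFama}, and our half-line lemma with a
finite threshold is the base-stock rule \cite{Porteus}. A decomposition into
one-sided problems is also used for nonconvex losses in
\cite[Section 3.2]{KPR}, and the preservation of convexity under partial
minimization is a textbook fact \cite[Section 5]{Rockafellar}. Our contribution
is to arrange these ideas into a complete proof of \cite[Theorem 1]{YCL} in
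which one never has to determine whether a breakpoint is finite. The
subdifferential formula printed in \cite{YCL} can fail when $b^-=b^+$, at that
single point, and we prove it in corrected form (see Remark \ref{rmk:tie}).

The paper proceeds as follows. Section \ref{sec:pre} contains the half-line
lemma. In Section \ref{sec:dp}, we prove the updating formula and deduce that
the algorithm of \cite{YCL} solves \eqref{eq:gnio}. Section \ref{sec:con}
concludes.

\section{Preliminaries}
\label{sec:pre}
This section collects all that we need about convex functions. If
$f:\Re\to\Re$ is convex and $y\in\Re$, then the definition of convexity,
rearranged, says that
\begin{equation}\label{eq:q}
q(x)=\frac{f(x)-f(y)}{x-y}\quad\mbox{is non-decreasing on }\Re\setminus\{y\}.
\end{equation}
Hence $q$ has finite one-sided limits $f'_-(y)\le f'_+(y)$ at $y$, and in
particular $f$ is continuous. By definition, $s$ is a subgradient of $f$ at $y$
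exactly when $q(t)\le s\le q(x)$ for all $t<y<x$. Thus
\begin{equation}\label{eq:sub}
\partial f(y)=[f'_-(y),f'_+(y)].
\end{equation}
If $y$ lies in a bounded level-set, then $q$ is positive to the right of that
set and negative to the left of it. By \eqref{eq:q}, $f$ is then
{\it coercive}, i.e., $f(x)\to+\infty$ as $|x|\to\infty$. Conversely, every
level-set of a coercive function is bounded.

The next lemma locates the minimum of a convex function on a half-line.

\begin{lemma}\label{lem:half}
Let $f:\Re\to\Re$ be convex with $f(x)\to+\infty$ as $x\to+\infty$. Let $b$ be
any minimizer of $f$ on $\Re$, or $b=-\infty$ if there is none. Then
$\max(b,y)$ minimizes $f$ on $[y,+\infty)$ for every $y\in\Re$.
\end{lemma}
\begin{proof}
This is clear if $b>y$. Let $b\le y$, and suppose that $f(x)<f(y)$ for some
$x>y$. By \eqref{eq:q}, we have $f(t)\ge f(y)>f(x)$ for all $t\le y$. So the
minimum of $f$ on $[y,+\infty)$, which is attained by continuity and the growth
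of $f$, is its minimum on $\Re$, and it is attained only to the right of $y$.
Thus $b>y$, a contradiction. \qed
\end{proof}

\section{The dynamic programming algorithm for solving (\ref{eq:gnio})}
\label{sec:dp}
We first analyze a single step of the algorithm and then chain the steps
together.

\subsection{A short proof of the updating formula}
Let $g:\Re\to\Re$ be convex with bounded level-sets, and let
$\lambda,\mu\in[0,+\infty]$. For $x,y\in\Re$, put
\begin{equation}\label{eq:h}
z_y(x)=g(x)+\lambda(x-y)_++\mu(y-x)_+,\qquad h(y)=\inf_{x\in\Re}z_y(x).
\end{equation}
The breakpoints are chosen as follows:
\begin{itemize}
\item $b^-$ is any minimizer of $g(x)+\lambda x$ on $\Re$, and $b^-=-\infty$
if $\lambda=+\infty$ or there is no minimizer;
\item $b^+$ is any minimizer of $g(x)-\mu x$ on $\Re$, and $b^+=+\infty$ if
$\mu=+\infty$ or there is no minimizer;
\item if $\lambda=\mu=0$, the same minimizer of $g$ is taken for both.
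\end{itemize}
These are the breakpoints of \cite[(16)--(19)]{YCL}, where the two sets of
minimizers are written as $\partial g^*(-\lambda)$ and $\partial g^*(\mu)$.

\begin{theorem}\label{thm:h}
Let $g$, $\lambda$, $\mu$, $b^-$ and $b^+$ be as above. Then $b^-\le b^+$, and
for every $y\in\Re$ the point $x^*(y)=\min(b^+,\max(b^-,y))$ minimizes $z_y$ on
$\Re$, so that
\begin{equation}\label{eq:update}
h(y)=\begin{cases}
g(b^-)+\lambda(b^--y), & \mbox{if } y<b^-,\\
g(y), & \mbox{if } b^-\le y\le b^+,\\
g(b^+)+\mu(y-b^+), & \mbox{if } y>b^+.
\end{cases}
\end{equation}
The function $h$ is real-valued and convex, with
\begin{equation}\label{eq:subh}
\partial h(y)=\begin{cases}
\{-\lambda\}, & \mbox{if } y<b^-,\\
{[-\lambda,g'_+(b^-)]}, & \mbox{if } y=b^-<b^+,\\
\partial g(y), & \mbox{if } b^-<y<b^+,\\
{[g'_-(b^+),\mu]}, & \mbox{if } b^-<b^+=y,\\
\{\mu\}, & \mbox{if } y>b^+,\\
{[-\lambda,\mu]}, & \mbox{if } y=b^-=b^+.
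\end{cases}
\end{equation}
Cases that no real $y$ satisfies are void.
\end{theorem}
\begin{proof}
Suppose that $b^->b^+$. Then $b^-,b^+,\lambda,\mu$ are finite, and the
minimality of $b^-$ and $b^+$ gives
\[
\lambda(b^--b^+)\le g(b^+)-g(b^-)\le-\mu(b^--b^+).
\]
This forces $\lambda=\mu=0$, in which case we chose $b^-=b^+$. Hence
$b^-\le b^+$.

Fix $y\in\Re$. We claim that
\[
\begin{aligned}
u&=\max(b^-,y) &&\mbox{minimizes $z_y$ on } [y,+\infty),\\
v&=\min(b^+,y) &&\mbox{minimizes $z_y$ on } (-\infty,y].
\end{aligned}
\]
If $\lambda<+\infty$, then $z_y(x)=g(x)+\lambda x-\lambda y$ for $x\ge y$.
Since $g$ is coercive, the first claim is Lemma \ref{lem:half} for
$f(x)=g(x)+\lambda x$. If $\lambda=+\infty$, then $u=y$ is the only point of
$[y,+\infty)$ at which $z_y$ is finite. The second claim is the first with
$(g(x),\lambda,b^-,y)$ replaced by $(g(-x),\mu,-b^+,-y)$.

Since $b^-\le b^+$, one of the points $u,v$ is $y$ and the other is $x^*(y)$.
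Indeed, $(u,v)=(x^*(y),y)$ if $y\le b^+$, and $(u,v)=(y,x^*(y))$ otherwise.
Thus $x^*(y)$ is optimal on one half-line, which contains $y$, and $y$ is
optimal on the other. Therefore $x^*(y)$ minimizes $z_y$ on $\Re$. Evaluating
$z_y$ at this point gives \eqref{eq:update}, and shows that $h$ is finite.

The function $z_y(x)$ is jointly convex in $(x,y)$, being $g(x)$ plus a convex
function of $x-y$. So for $y=\theta y_1+(1-\theta)y_2$ with $0<\theta<1$,
\[
h(y)\le z_y\big(\theta x^*(y_1)+(1-\theta)x^*(y_2)\big)
\le\theta h(y_1)+(1-\theta)h(y_2),
\]
and $h$ is convex.

Finally, adjacent expressions in \eqref{eq:update} agree at each finite
breakpoint, whence
\[
h'_-(y)=\begin{cases}
-\lambda, & y\le b^-,\\ g'_-(y), & b^-<y\le b^+,\\ \mu, & y>b^+,
\end{cases}
\qquad
h'_+(y)=\begin{cases}
-\lambda, & y<b^-,\\ g'_+(y), & b^-\le y<b^+,\\ \mu, & y\ge b^+.
\end{cases}
\]
By \eqref{eq:sub}, this is \eqref{eq:subh}. \qed
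\end{proof}

\begin{remark}\label{rmk:tie}
Formula (21) of \cite{YCL} lacks the last line of \eqref{eq:subh}, and asserts
the second and fourth lines also when $b^-=b^+$. It cannot hold in that form.
For $g(x)=|x|$ and $\lambda=\mu=1/2$, we have $b^-=b^+=0$ and $h(y)=|y|/2$.
Thus $\partial h(0)=[-1/2,1/2]$, whereas those two lines would give $[-1/2,1]$
and $[-1,1/2]$. Apart from this correction, Theorem \ref{thm:h} contains every
assertion of \cite[Theorem 1]{YCL}, under the same hypotheses and for every
admissible choice of breakpoints. The algorithm is unaffected, since it uses
only $x^*(y)$ and \eqref{eq:update}.
\end{remark}

\subsection{Recovering an optimal solution to (\ref{eq:gnio})}
The algorithm of \cite{YCL} starts from $h_1=0$ and sets $g_i=f_i+h_i$. For
$i<n$, it takes $(h_{i+1},b_{i+1}^-,b_{i+1}^+)$ to be the triple $(h,b^-,b^+)$
associated with $(g,\lambda,\mu)=(g_i,\lambda_i,\mu_i)$. It then picks a
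minimizer $x_n^*$ of $g_n$ and computes
\[
x_i^*=\min(b_{i+1}^+,\max(b_{i+1}^-,x_{i+1}^*)),\quad i=n-1,\ldots,1.
\]
In \cite{YCL}, recession functions are used to check that the theorem applies
at every step. A lower bound on $h_i$ is enough.

\begin{proposition}\label{prop:dp}
Under Assumption \ref{assum}, every $g_i$ is real-valued, convex and coercive,
and $x^*=(x_1^*,\ldots,x_n^*)$ solves problem \eqref{eq:gnio}.
\end{proposition}
\begin{proof}
The first assertion holds for $g_1=f_1$. If it holds for $g_i$, then $h_{i+1}$
is real-valued and convex by Theorem \ref{thm:h}, and
$h_{i+1}\ge\min g_i>-\infty$ by \eqref{eq:h}. Since $f_{i+1}$ is convex and
coercive, so is $g_{i+1}$.

For any $x\in\Re^n$ and $i<n$, definition \eqref{eq:h} gives
\[
h_{i+1}(x_{i+1})-h_i(x_i)\le
f_i(x_i)+\lambda_i(x_i-x_{i+1})_++\mu_i(x_{i+1}-x_i)_+,
\]
with equality at $x=x^*$ by Theorem \ref{thm:h}. Summing over $i$ and adding
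$f_n(x_n)$, we get $g_n(x_n)\le F(x)$, again with equality at $x^*$. Hence
$F(x^*)=g_n(x_n^*)\le g_n(x_n)\le F(x)$. \qed
\end{proof}

\section{Conclusions}
\label{sec:con}
We have derived the updating formula for GNIO from two observations. A convex
function is minimized on a half-line at the point nearest to its unconstrained
minimizer, and the order $b^-\le b^+$ places one of the two half-line
minimizers at the kink. This proves the theorem of Yu, Chen and Li, with its
subdifferential formula corrected at coinciding breakpoints, and the
correctness of their algorithm. No use is made of conjugates, maximal
monotonicity, the subdifferential sum rule or recession functions.

\end{document}
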